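# Phantom Faults in the Independent Fault Model: Sharp Bounds without Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many absent faults a factored diagnoser can come to believe in. We study the independent fault model of Warnquist, Kvarnström and Doherty, a linear-time Boyen–Koller filter, under noisy disjunctive observations that are chosen adaptively. We assume that no observation depends on two symptom causes of the same present fault, unless it depends on a certain (always active) cause of that fault.

We show that after $T$ observations, the expected total probability given to absent faults is at most $\mu+2L(1+\ln(1+T/L))$. Here $\mu$ is the total prior fault probability and $L$ measures the surprisal of the present faults. No mixing is needed, and the constant 2 is best possible. Noiseless bisection with repeated tests attains the order of the bound. With intermittent symptoms $L$ grows during operation, and one fault can then make the diagnosis wrong about every fault.

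We also show that, when all causes are certain and at most $k$ faults are present, a simple cap keeps the total probability at $O(k\ln T)$ with nearly the same guarantee for predicting present symptoms. No deterministic polynomial-time update of an independent state can improve this order with such a guarantee unless P = NP.

## 1 Introduction

This paper analyzes the error that accumulates when faults are treated as independent throughout a troubleshooting session. A positive test makes several faults more likely. When one of them is later confirmed, exact inference withdraws its suspicion of the others. A diagnoser that stores only marginals cannot do so. We call the remaining suspects *phantom faults*. They matter because a planner that trusts the diagnoser will pay to repair them.

### 1.1 Background

Warnquist et al. [15] model troubleshooting with a dynamic Bayesian network driven by operation, repair and observation events. Their *independent fault model* applies the Boyen–Koller approximation [2], and processes disjunctive observations in linear time with a variant of Quickscore [8]. Their Example 2 shows two phantom faults. This motivates their *combined model*, which represents single faults explicitly. They bound the error of one operation event in the combined model, but not the error of a session.

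The general bound of Boyen and Koller is a one-step error divided by a mixing rate. It gives nothing in a workshop, where the faults do not change between observations and the mixing rate is zero.

### 1.2 Contributions

We determine the worst-case number of phantom faults, under the assumption stated in the abstract. The analysis rests on two facts. The diagnoser retains present faults, in the sense that a suitable reciprocal probability is a supermartingale. Also, phantom faults can gain probability from an observation, in expectation, only while a present fault makes progress. An exchange rate between these two quantities gives the bound, uniformly over all noise levels and planners.

We then show that the bound is sharp, that the combined model has the same worst-case order for certain causes, and that intermittent symptoms can make the diagnoser fail completely. For certain causes we give a modification that removes the dependence on $L$ from the number of phantom faults.

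The paper first gives an example, the diagnoser and the problem formulation. It continues with upper bounds, lower bounds and the modified diagnoser, and ends with related work and conclusions. Proofs are in Appendix A.

## 2 Application Example

An engine has eight injectors, each with prior fault probability $10^{-5}$. Only injector 1 leaks. A noiseless test shows whether a group of injectors contains a leak, and the mechanic halves the group repeatedly. Table 1 shows the result.

| Group tested | $p_1$ | $p_2$ | $p_3,p_4$ | $p_5,\dots,p_8$ | $\sum_{i>1}p_i$ | Exact sum |
|---|---|---|---|---|---|---|
| 1–8 | 0.125 | 0.125 | 0.125 | 0.125 | 0.875 | 0.875 |
| 1–4 | 0.302 | 0.302 | 0.302 | 0.125 | 1.406 | 0.750 |
| 1–2 | 0.589 | 0.589 | 0.302 | 0.125 | 1.693 | 0.500 |
| 1 | 1 | 0.589 | 0.302 | 0.125 | 1.693 | $7\times10^{-5}$ |

Table 1: Fault probabilities in the independent fault model after each positive test.

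After injector 1 is repaired, the diagnoser still expects 1.7 faults in a healthy engine.

## 3 The Diagnoser

We restate the model of [15, Sections 5 and 6.1] in shorter notation. Fault $i$ has prior probability $\pi_i<1$ and a set of symptom causes. If the fault is present, its cause $j$ is initially active with probability $\theta_{ij}>0$. The cause is *certain* if $\theta_{ij}=1$. Absent faults have no active causes.

The diagnostic state stores a probability $p_i$ for each fault and a conditional probability $s_{ij}$ for each cause. Faults are treated as independent, and so are the causes of a present fault. Initially $p_i=\pi_i$ and $s_{ij}=\theta_{ij}$.

**Operation Events.** An absent fault appears with probability $h_i<1$, with freshly drawn causes. Each cause of a present fault keeps its value with probability $\gamma_{ij}$ and is otherwise redrawn. Both numbers depend on the duration, and we allow the limit $\gamma_{ij}=0$. The update is
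$$p_i'=p_i+h_i(1-p_i),\qquad s_{ij}'=\theta_{ij}+\frac{p_i}{p_i'}\gamma_{ij}(s_{ij}-\theta_{ij}),\tag{1}$$
with $0/0=0$.

**Repair Events.** The repaired fault becomes absent and its probability is set to zero.

**Observation Events.** An observation depends on a set $R$ of causes, of which $R_i$ belong to fault $i$. It is *on* if some cause in $R$ is active, and *off* otherwise. Its outcome $y$ is drawn afresh, from a distribution $a$ if it is on and from $b$ if it is off. These distributions encode arbitrary false negative and false positive probabilities. Put
$$x_i=p_i\Big(1-\prod_{j\in R_i}(1-s_{ij})\Big),\qquad Q=\prod_i(1-x_i),\qquad Q_i=\prod_{l\ne i}(1-x_l).$$
The predicted outcome distribution is $z=(1-Q)a+Qb$. With $c_i=(1-Q_i)a+Q_ib$, the Quickscore Variant computes
$$p_i'=\frac{x_ia(y)+(p_i-x_i)c_i(y)}{z(y)},\qquad p_i's_{ij}'=\frac{p_is_{ij}a(y)}{z(y)}\quad(j\in R_i).\tag{2}$$
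The other $s_{ij}$ are unchanged.

**The Combined Model.** This model runs the diagnoser above and also keeps probabilities for no fault, for each single fault, and for multiple faults. They start at their prior values and are updated by Bayes' rule at observations. The multiple-fault case is represented by the independent state conditioned on $N>1$, where $N$ is the number of faults.

## 4 Problem Formulation

A *session* is a bounded number of events from a finite menu, of which at most $T$ are observations. A *workshop session* has no operation events. The planner may be adaptive and randomized, and may even know the true configuration. The initial configuration may be fixed or random, provided it has positive prior probability.

**Assumption 1.** At every observation and for every present fault $i$, the set $R_i$ has at most one element or contains a certain cause.

This holds for every observation of a single symptom, and thus for all the random models in [15]. It also holds for all disjunctions when the causes are certain. It can fail for other disjunctions, including the trouble code in the small example of [15].

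**Definition 1 (Phantom Mass).** The *phantom mass* $M$ is the sum of $p_i$ over the absent faults. The *wasted mass* $W$ is the sum of $p_i$, taken just before the repair, over all repairs of absent faults.

A diagnoser could avoid phantom mass by ignoring all evidence, so we also measure its predictions. Let $K_t=\mathrm{KL}(a\|z)$ if observation $t$ is on, and $K_t=0$ otherwise. The *regret on present symptoms* is $S=E\sum_tK_t$. It is the excess log loss on these observations, compared with a predictor that knows the truth.

**Definition 2 (Surprisal).** For a present fault, let $\theta^*_{ij}$ be $\theta_{ij}$ if cause $j$ is active and $1-\theta_{ij}$ if it is not. Fault $i$ is charged:

- $\ln(1/\pi_i)$ if it is present initially, and $\ln(1/h_i)$ whenever it appears;
- $\sum_j\ln(1/\theta_{ij}^*)$ initially and after every operation event, if it is then present;
- $\ln(1/(1-\gamma_{ij}))$ for each uncertain cause $j$ at every operation event in which that cause switches or the fault appears.

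Let $L_i(t)$ be the charge up to time $t$, and let $L$ be the expected total charge over all faults. We take $L$ to be finite. Let $\mu$ be $\sum_i\pi_i$ plus the expected sum of all $h_i$ over the operation events.

For a workshop session with a fixed configuration, $e^{-L}$ is the prior probability of the present faults together with their symptom patterns. For $k$ faults with prior $\pi$ and certain causes, $L=k\ln(1/\pi)$.

## 5 Upper Bounds

### 5.1 Present Faults

**Theorem 1 (Retention of Present Faults).** Under Assumption 1:

1. For each fault $i$ and each $\delta\in(0,1)$, with probability at least $1-\delta$ we have $p_i(t)\ge\delta e^{-L_i(t)}$ at all times when $i$ is present.
2. $S\le L$.

*Proof.* See A.1. □

The first statement does not depend on which other faults are present. Assumption 1 cannot be dropped from it.

**Example 1.** A single present fault with prior $\pi$ has two causes with $\theta=1-\varepsilon$, both inactive. We repeat an observation of their disjunction with no false positives and false negative probability $1/2$. Every result is negative. With $u=1-s$, Eq. (2) multiplies the odds of the fault by $(1+u^2)/2$ and gives $u'=(u+u^2)/(1+u^2)$. Hence $1/u'\ge1/u-1$. Each of the first $\lfloor1/\varepsilon\rfloor-1$ observations therefore multiplies the odds by at most $5/8$. The fault probability becomes exponentially small in $1/\varepsilon$, although $e^{-L}=\pi\varepsilon^2$.

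### 5.2 Absent Faults

**Theorem 2 (Phantom Mass).** Under Assumption 1, at the end of any session,
$$E(M+W)\le\mu+2L\big(1+\ln(1+T/L)\big).\tag{3}$$
If the planner only makes observations with $Q\ge Q_0$, then also $E(M+W)\le\mu+2L(1+\ln(1/Q_0))$, regardless of $T$. In the combined model, the total probability of the absent faults is at most $M+2$.

*Proof.* See A.2. □

The last term of (3) is read as zero when $L=0$. A planner that only repairs faults with $p_i\ge\tau$ makes at most $W/\tau$ unnecessary repairs, so the theorem also bounds their expected number. The second bound shows that the growth with $T$ comes from tests that the diagnoser is already nearly sure are on.

## 6 Lower Bounds

### 6.1 The Constant

**Theorem 3 (Sharpness).** Let $L\to\infty$ and $T/L\to\infty$. There are models with certain causes, and workshop sessions with one present fault of prior $e^{-L}$, such that $\mu=o(L\ln(T/L))$ and
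$$EM\ge(2-o(1))\,L\ln(T/L).$$

*Proof.* See A.3. □

This construction is adversarial. It uses very many absent faults and a false negative probability that depends on $T/L$. The order of the bound is also attained by an ordinary procedure.

### 6.2 Bisection

Place $n=2^d$ faults, each with prior $1/n$, at the leaves of a complete binary tree. Each node has a noiseless observation, with certain causes, of whether a fault lies below it. One fault is present. The planner starts at the root and observes the current node $r\ge2$ times. It then observes the left child once, and moves left if the result is positive and right otherwise. It stops at a leaf. Here $\mu=1$, $L=\ln n$ and $T=(r+1)d$.

**Theorem 4 (Bisection).** Let $G=\sum_{l=1}^d\frac{2^l\ln r}{2^l+\ln r}$. At the end of this session, exact inference gives the absent faults total probability less than 1. The independent fault model has $M\ge G/2$ if the leftmost fault is present, and $M\ge G/4$ on average over the $n$ faults. If the leftmost fault is present, the combined model gives the absent faults total probability at least $G/6$.

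*Proof.* See A.4. □

If $\ln r\le\sqrt n$, then $G\ge\frac14\log_2n\cdot\ln r$, which is within a constant factor of (3). Thus representing single faults explicitly does not improve the worst-case order, even when only one fault is present.

### 6.3 Intermittent Symptoms

With uncertain causes, $L$ can grow linearly with the number of operation events. The next result shows that this reflects a real failure.

**Theorem 5 (An Inverted Diagnosis).** There are models with $n$ faults, priors at most $1/n$, zero failure rates and noiseless observations satisfying Assumption 1, for which the following holds. One fault is present, and a fixed sequence of $O(n\ln n)$ events is performed. With probability $1-o(1)$:

- the independent fault model gives the present fault probability $o(1)$ and every absent fault probability $1-o(1)$;
- exact inference gives the present fault probability $1-o(1)$ and every absent fault probability $o(1)$.

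*Proof.* See A.5. □

Only two causes in the construction are intermittent. A phantom fault takes the credit when their symptom is seen, while the present fault is penalized whenever it is not.

## 7 The Capped Diagnoser

Suppose that all causes are certain and that at most $k$ faults are present at any time. Let $B=k(5+4\ln(1+T))$. The *capped diagnoser* adds one step, initially and after each event: if $P=\sum_ip_i$ exceeds $B$, it multiplies every $p_i$ by $B/P$. Each event still takes linearly many arithmetic operations.

**Theorem 6 (Capping).** Under these conditions, for all noise levels and planners, the capped diagnoser has $M\le B$ at all times and $S\le2L+\mu/2+1$.

*Proof.* See A.6. □

For $k$ faults with prior $\pi$, this replaces $k\ln(1/\pi)\ln T$ by $k\ln T$. We do not claim the first part of Theorem 1 for the capped diagnoser. The remaining logarithm is unavoidable for diagnosers that predict from an independent state.

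**Theorem 7 (Optimality of the Cap).** There is a constant $c>0$ such that, unless P = NP, the following is impossible for every constant $C$. A deterministic rule is given $k$ and $T\ge2$, and maintains an independent fault state in time polynomial in $T$ and the model size. In all noiseless workshop sessions with certain causes and at most $k$ present faults, it achieves $S\le C(L+\mu+1)$ and $M\le ck\ln T$ at all times.

*Proof.* See A.7. □

## 8 Related Work

Guarantees for factored filters, such as those of Boyen and Koller [2] and Rebeschini and van Handel [13], rely on mixing. Ohn [12] transfers fast regret rates to approximate posteriors that stay close to the exact posterior. Theorems 1 and 2 need neither property, and by Theorem 4 the two posteriors can be far apart while these theorems hold. In return, they bound particular kinds of error and not the distance to the exact posterior.

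The closest earlier analyses concern online learning of disjunctions. Cesa-Bianchi et al. [3], Littlestone and Mesterharm [11] and Helmbold et al. [9] derive algorithms with one weight per variable from Bayesian independence assumptions. The last of these papers proves noise-free mistake bounds like those of Winnow [10]. Charging the growth of the total weight to the logarithmic progress of the relevant weights is Littlestone's idea. That work counts prediction mistakes. We bound the probability mass of the unmodified filter, with noise, hidden symptom causes and changing faults, and we find the optimal constant.

With noiseless positive results, the diagnoser resembles an online set cover algorithm. The product of two logarithms in (3) has the form of the competitive ratio of Alon et al. [1]. Normalization of weights, as in Section 7, is used in normalized Winnow (see [9]) and by Gupta et al. [6]. The factor 2 in Theorem 3 comes from the gap between arithmetic and logarithmic growth under rebalancing, which is familiar from portfolio theory [5].

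## 9 Conclusion

We have shown that, under Assumption 1, the independent fault model retains present faults and accumulates at most about $2L\ln(T/L)$ phantom faults in expectation, and that this is sharp. The combined model has the same worst-case order for certain causes, while a cap improves it. Intermittent symptoms can invert the diagnosis. We have not bounded the prediction error on observations that are off, and it remains open whether Theorem 6 has an analogue for uncertain causes.

## Appendix A Proofs

Each update in Section 3 takes marginals of a distribution that gives the true configuration positive probability. The new state therefore does so too, and all quantities below are well defined. Conditional expectations are taken given the whole past, including the true configuration and the choice of the next event.

### A.1 Proof of Theorem 1

For a present fault $i$, let $U$ be the product of $1-s_{ij}$ over its inactive causes and $V$ the product of $s_{ij}$ over its active causes. Write $p=p_i$ and define
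$$\Phi_i=\ln\frac{1-p+pU}{pUV}\ge0.$$
Put $\Phi_i=0$ for absent faults. The product $pUV$ is the probability that the state gives to the true configuration of fault $i$. The sum $1-p+pU$ is the probability of the event $\mathcal D$ that none of its truly inactive causes is active. Note that $e^{-\Phi_i}\le\tilde p\le p$, where $\tilde p=pU/(1-p+pU)$.

*Other events than observations.* We claim that $\Phi_i$ increases by at most the charge. Initially $\Phi_i\le\ln(1/(pUV))$, which is the charge. A repair does not increase $\Phi_i$.

At an operation event, Eq. (1) reads $s'_{ij}=g_js_{ij}+(1-g_j)\theta_{ij}$ with $0\le g_j\le\gamma_{ij}$. The new state therefore gives the true value of cause $j$ probability at least $(1-\gamma_{ij})\theta^*_{ij}$, and probability 1 if the cause is certain. If the fault has just appeared, then $p'\ge h_i$, and $\Phi_i'\le\ln(1/(p'U'V'))$ is at most the charge.

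If the fault was already present, an unchanged cause whose true value had probability $v$ now has probability $g_jv+(1-g_j)\theta^*_{ij}\ge\theta^*_{ij}v$. Put $\kappa_j=\theta^*_{ij}$ for unchanged causes and $\kappa_j=(1-\gamma_{ij})\theta_{ij}^*$ for switched ones. Let $\kappa_U$ and $\kappa_V$ be the products of $\kappa_j$ over the causes that are now inactive and active, respectively. Then $U'\ge\kappa_UU$ and $V'\ge\kappa_VV$. Since $p'\ge p$ and
$$e^{\Phi_i}=\frac1V\Big(1+\frac{1-p}{pU}\Big),$$
we get $e^{\Phi_i'}\le e^{\Phi_i}/(\kappa_U\kappa_V)$. This proves the claim.

*Observations.* By Assumption 1, Eq. (2) updates the joint distribution of a present fault and its causes exactly. Configurations with an active cause in $R_i$ are multiplied by $a(y)/z(y)$, and the others by $c_i(y)/z(y)$.

Suppose that no cause in $R_i$ is truly active. Then every configuration in $\mathcal D$, including the true one, is multiplied by $c_i(y)/z(y)$. Hence $\Phi_i$ is unchanged.

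Otherwise the observation is on. Let $\tilde x$ be the probability, given $\mathcal D$, of an active cause in $R_i$. It equals $\tilde ps_{ij}$ if $R_i=\{j\}$, and $\tilde p$ if $R_i$ contains a certain cause. In both cases $\tilde x\le x_i$. The probability of $\mathcal D$ is multiplied by $\tilde z(y)/z(y)$, where
$$\tilde z=\tilde xa+(1-\tilde x)c_i=(1-\tilde Q)a+\tilde Qb,\qquad\tilde Q=(1-\tilde x)Q_i\ge Q.$$
Thus $e^{\Phi_i'}=e^{\Phi_i}\tilde z(y)/a(y)$. Since $y$ is drawn from $a$,
$$Ee^{\Phi_i'}\le e^{\Phi_i},\qquad E\Phi_i'=\Phi_i-\mathrm{KL}(a\|\tilde z)\le\Phi_i-\mathrm{KL}(a\|z).\tag{4}$$
The last step holds because $q\mapsto\mathrm{KL}(a\|(1-q)a+qb)$ is convex, nonnegative and zero at $q=0$, and hence nondecreasing.

It follows that $\exp(\Phi_i-L_i(t))$ is a nonnegative supermartingale starting at or below 1. By Ville's inequality [14], it ever exceeds $1/\delta$ with probability at most $\delta$. This gives the first statement.

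Whenever an observation is on, Eq. (4) applies to at least one fault. So $\sum_i\Phi_i$ decreases by at least $K_t$ in expectation. This sum is nonnegative, and its other increases are covered by the charges. Hence $S\le L$.

### A.2 Proof of Theorem 2

Let $g(K)=2K(1+\ln(1+1/K))$, with $g(0)=0$. This function is increasing and concave.

**Lemma 1 (Exchange Rate).** At an observation that is off, the expected increase of $M$ is at most zero. At an observation that is on, it is at most $2K_t(1+\ln(1/Q))\le g(K_t)$, with the value zero if $Q=0$.

*Proof.* If $Q\in\{0,1\}$, no fault probability changes, so assume $0<Q<1$. Put $\xi=a/z$ on the support of $z$. From $z=x_ia+(1-x_i)c_i$ and Eq. (2),
$$p_i'-p_i=x_i\,\frac{1-p_i}{1-x_i}\,(\xi(y)-1).$$
Since $x_i\le p_i$, the increase of $M$ is $m(\xi(y)-1)$, where $m$ does not depend on $y$ and
$$0\le m\le\sum_ix_i\le\ln(1/Q).$$

If the observation is off, then
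$$E(\xi-1)=\sum_y\frac{(b-z)(a-z)}z=-Q(1-Q)\sum_y\frac{(a-b)^2}z\le0.$$

If it is on, then $E(\xi-1)=\chi^2:=\sum_yz(\xi-1)^2$. Also $K_t=\sum_yz\,\varphi(\xi)$, where $\varphi(u)=u\ln u-u+1$. We have $\xi\le1/(1-Q)$, and $\varphi''(u)=1/u\ge1-Q$ up to that value. Therefore $K_t\ge(1-Q)\chi^2/2$. Using $Q\ln(1/Q)\le1-Q$,
$$m\chi^2\le\frac{2K_t\ln(1/Q)}{1-Q}\le2K_t\big(1+\ln(1/Q)\big).$$
Finally $K_t\le\ln(1/(1-Q))\le Q/(1-Q)$, so $1/Q\le1+1/K_t$. □

Initially $M\le\sum_i\pi_i$. An operation event increases $M$ by at most $\sum_ih_i$, and a repair leaves $M+W$ unchanged. Put $K_t=0$ for unused observations. Lemma 1, Jensen's inequality and Theorem 1 give
$$E(M+W)\le\mu+E\sum_{t=1}^Tg(K_t)\le\mu+Tg(S/T)\le\mu+Tg(L/T),$$
which is (3). The bound with $Q_0$ follows from the first estimate in Lemma 1.

In the combined model, the single-fault cases contain at most one absent fault. For the multiple-fault case, order the faults and condition on the position of the second fault that occurs in the independent state. The later faults keep their original independent distributions. So the expected number of truly absent faults that occur, given $N>1$, is at most $2+M$.

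### A.3 Proof of Theorem 3

Put
$$\omega=T/L,\qquad\varepsilon=1/\ln\omega,\qquad\beta=2/(\varepsilon^2\omega),\qquad Q_0=\varepsilon\beta,\qquad\ell=\ln(1/Q_0).$$
Then $\varepsilon,\beta\to0$ and $\ell\sim\ln\omega$. Fault 0 is present. The absent faults have equal priors that sum to $M_0=\ell L^{3/4}$, and are so numerous that each prior is at most $2^{-T}\varepsilon$. Thus $\mu=o(L\ln\omega)$. Every set of faults has an observation with false negative probability $\beta$ and no false positives.

Fix $\eta\in(0,1)$. The planner makes $\lfloor(1-\eta)T\rfloor$ observations, but stops early if $M<2\ell$ or $\ln p_0>-\eta L/2$. It forms each tested set by starting with fault 0 and adding absent faults until the next one would make $Q<Q_0$. Such a next fault exists because $M\ge2\ell$.

By induction, every absent fault has probability at most $\varepsilon$. Indeed, this gives $Q_0\le Q\le Q_0/(1-\varepsilon)$, so an observation multiplies a probability by at most $1/(1-Q)\le2$. Since also $p_0=o(1)$, the tested absent faults have total probability $m\sim\ell$.

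Every tested probability is multiplied by $\xi(y)$, which is $1/(1-Q)$ or $\beta/(\beta+Q(1-\beta))$. Both values tend to 1. Uniformly over the observations,
$$\chi^2=Q^2(1-\beta)^2\Big(\frac1{z(+)}+\frac1{z(-)}\Big)\sim\frac{Q_0^2}\beta=\frac2\omega,\qquad K_t\sim\frac{\chi^2}2\sim\frac1\omega.$$
Also $E(\xi-1)^2$ and $E(\ln\xi)^2$ are $O(1/\omega)$.

So at each observation, $\ln p_0$ has drift $(1+o(1))/\omega$ and variance $O(1/\omega)$, while $M$ has drift $(2+o(1))\ell/\omega$ and variance $O(\ell^2/\omega)$. By Kolmogorov's maximal inequality, with probability $1-O(L^{-1/2})$ their martingale parts stay within $L^{3/4}/2$ and $M_0/2$, respectively. On this event, $M\ge M_0/2\ge2\ell$ and $\ln p_0\le-\eta L+o(L)$ throughout. The planner therefore does not stop early, and finally $M\ge(2-o(1))(1-\eta)L\ell$. Let $\eta$ tend to zero sufficiently slowly.

### A.4 Proof of Theorem 4

At the end, the observations imply that the fault at the final leaf is present, and this explains every positive result. Each other fault therefore has exact probability $1/n$ or 0.

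In the independent fault model, the $v=2^l$ faults below the current node have a common probability $p$. A positive result replaces it by $p/(1-Q)$, where $Q=(1-p)^v$. Since $1-Q\le vp$, we have $vp\ge1$ after the first result. Each later result increases $p$ by at least $pQ$, so
$$Q'\le Q(1-pQ)^v\le Qe^{-Q}\le\frac Q{1+Q}.$$
Hence $1/Q\ge r$ after $r$ results, and
$$p\ge1-e^{-(\ln r)/v}\ge\frac{\ln r}{v+\ln r}.$$
If the planner then moves left, the $v/2$ faults on the right are absent and are never tested again. This happens at every level for the leftmost fault, and with probability $1/2$ at each level for a uniformly chosen fault. Summing gives $G/2$ and $G/4$.

For the combined model we use Harris's inequality [7]: increasing events of independent variables are nonnegatively correlated. Let the leftmost fault be present, so that every result is positive. At each observation, the likelihood of the multiple-fault case is $\Pr(+\mid N>1)\ge z(+)$. The probability of the leftmost fault is divided by $z(+)$ each time, and goes from $1/n$ to 1. Hence the product of these likelihoods is at least $1/n$.

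The only other surviving case is the leftmost fault alone, which has prior $\Pr(N=1)/n$ and likelihood 1. Under the prior, $\Pr(N>1)\ge\Pr(N=2)=\Pr(N=1)/2$. So the multiple-fault case ends with probability at least $1/3$. By Harris's inequality again, conditioning on $N>1$ lowers no fault probability. The absent faults thus receive at least $M/3\ge G/6$.

### A.5 Proof of Theorem 5

Fault 1 is present and has prior $n^{-2}$. The other faults have prior $1/n$. For $l\ge2$, observation $O_l$ depends on certain causes of faults 1 and $l$. Observation $O_1$ depends on one cause each of faults 1 and 2, both with $\theta=1/2$ and $\gamma=0$.

The session begins with $O_2$. It continues with $t=\lceil40n\ln n\rceil$ rounds, each an operation event followed by $O_1$, and ends with $O_3,\dots,O_n$. The results of $O_1$ are independent fair coin flips, and all other results are positive.

Let $\rho_i=p_i/(1-p_i)$. By Eq. (2), observation $O_l$ divides $\rho_1$ by $p_l$ and $\rho_l$ by $p_1$. So after $O_2$ we have $\rho_1\le2/n$ and $\rho_2\ge n$. In each round, a negative result halves both odds. A positive result multiplies $\rho_1$ by $3/2+1/\rho_2$ and $\rho_2$ by $3/2+1/\rho_1$. While $\rho_1\le1/4$ and $\rho_2\ge4$, these factors are at most $7/4$ and at least $11/2$.

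Let $X$ and $Y$ be random walks from zero that step by $-\ln2$ on negative results, and by $\ln(7/4)$ and $\ln(11/2)$ on positive results. Their drifts are $\frac12\ln(7/8)<-1/20$ and $\frac12\ln(11/4)>0$. By the strong law of large numbers, with probability $1-o(1)$,
$$\sup X\le\tfrac12\ln n,\qquad\inf Y\ge-\tfrac12\ln n,\qquad X_t\le-t/20.$$
On this event and for large $n$, induction gives $\rho_1\le(2/n)e^{X_u}\le1/4$ and $\rho_2\ge ne^{Y_u}\ge\sqrt n$ after every round $u$. After the last round, $\rho_1\le n^{-2n}$.

Each remaining observation multiplies $\rho_1$ by $n$, so $p_1\le n^{-n}$ to the end. Consequently $\rho_l\ge n^{n-1}$ after $O_l$, for every $l\ge3$. This proves the first statement.

For exact inference, let $t_+$ and $t_-$ count the results of $O_1$. After dividing the likelihoods by $2^{-t}$, the three possible cases have the following posterior weights:

- fault 1 present and fault 2 absent: $n^{-2}(1-1/n)$;
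- both present: $n^{-3}(3/2)^{t_+}(1/2)^{t_-}$;
- fault 1 absent, which forces all others to be present: at most $n^{-(n-1)}$.

The factor $(3/2)^{t_+}(1/2)^{t_-}$ has mean 1, so it is at most $\sqrt n$ with probability $1-o(1)$. The first case then has probability $1-o(1)$. In that case each fault $l\ge3$ keeps its prior $1/n$.

### A.6 Proof of Theorem 6

The bound on $M$ holds by construction. Capping preserves the positive probability of the true configuration, so the one-step estimates of A.1 and A.2 still apply. With certain causes, $\Phi_i=\ln(1/p_i)$ for a present fault. A capping step therefore increases $\sum_i\Phi_i$ by at most $k\ln(P/B)$. Let $\nu$ be the expected sum of $\ln(P/B)$ over these steps, which is finite. As in A.1,
$$S\le L+k\nu.\tag{5}$$

Before a capping step $M\ge P-k$, so the step lowers $M$ by at least
$$(1-B/P)(P-k)\ge(B-k)(P/B-1)\ge(B-k)\ln(P/B).$$
Put $\Lambda=1+\ln(1+T)$, so that $B-k=4k\Lambda$. Applying $\ln u\le u-1$ to $u=(1+1/K)/(1+T)$ gives $g(K)\le2\Lambda K+2/(1+T)$. Since $M$ is never negative, Lemma 1 yields
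$$4k\Lambda\nu\le\mu+2\Lambda S+2.$$
Hence $k\nu\le S/2+(\mu+2)/4$. Inserting this into (5) gives $S\le2L+\mu/2+1$.

### A.7 Proof of Theorem 7

By Dinur and Steurer [4], there is $c_0>0$ such that it is NP-hard to approximate set cover within $c_0\ln\sigma$, where $\sigma$ is the size of the instance. Take $c=c_0/5$, and suppose that the rule exists.

Given an instance with $n\ge2$ sets, create one fault of prior $1/n$ for each set. For each element, create one noiseless observation of the sets that contain it. Let the present faults form an optimal cover, of size $k$. Every result is then positive, so we can simulate the session knowing only $k$.

Take $T=\sigma^4$, and always observe an element with the largest $Q$. Here $K_t=\ln(1/(1-Q))\ge Q$, and $S\le C(k\ln n+2)\le3C\sigma^2$. For $\sigma\ge3C$, there is thus a step at which every element has $Q\le1/\sigma$.

At that step, select each set independently with probability $p_i$, and add one set for each uncovered element. The expected size of this cover is at most
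$$\sum_ip_i+1\le k+ck\ln T+1\le k(4c\ln\sigma+2).$$
The method of conditional expectations finds a cover of at most this size in polynomial time. We try every $k\le n$ and keep the smallest cover found. For large $\sigma$ the approximation ratio is below $c_0\ln\sigma$, so P = NP.
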